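# Storage Needed to Shorten the Cycle of a Penalty-Function Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luenberger showed that conjugate gradients, restarted every $m+1$ steps, minimize a penalty function with $m$ constraints locally at a rate independent of the penalty coefficient $\mu$. Each cycle spends $m$ steps on the same large eigenvalues. We ask how much must be remembered about the problem if a cycle of only $p$ steps, $2\le p\le m$, is to reduce the gradient norm by a fixed factor from every starting point.

For quadratic problems, with exact arithmetic inside the cycle and $\mu\to\infty$, the answer is $K\log_2\mu$ bits, where $K$ differs from $m^2/[2(p-1)]$ by at most $m/2$. The upper bound is attained by a preconditioner, up to a number of bits that depends on the problem but not on $\mu$. It extends locally to nonquadratic problems. The lower bound holds for arbitrary rules that form search directions from gradients and stored bits. It requires a positive-definite objective and at least $2m$ variables, and it is valid for almost every constraint matrix along any geometrically increasing sequence of values of $\mu$. The two bounds are within a factor of two for every $p$ and agree asymptotically as $p/m\to0$. If progress is measured by the objective value, we prove the same upper bound and half the lower bound.

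## 1. Introduction

The penalty method replaces the minimization of $f$ on $E^n$, subject to $m$ equations $h(x)=0$, by the unconstrained minimization of

$$P_\mu(x)=f(x)+\mu\|h(x)\|^2. \tag{1}$$

At the solution, $m$ eigenvalues of the second derivative of $P_\mu$ grow in proportion to $\mu$. The others approach those of the second derivative of the Lagrangian on the tangent space. Luenberger (Ref. 1) proved that a cycle of $m+1$ conjugate-gradient steps does as well as the bound for one steepest-descent step on the bounded part of the spectrum. In discussing his example, he identified $m+1$ as the shortest cycle whose rate does not deteriorate with $\mu$.

That scheme remembers nothing from one cycle to the next, although every cycle faces nearly the same matrix. It is natural to ask what a shorter cycle costs in storage.

There are familiar ways of paying. Deflation and limited-memory spectral preconditioners (Refs. 2–3) remove $k$ eigenvalues by storing $k$ vectors of length $n$, and so shorten the cycle to $m+1-k$. Gradient projection stores a factorization of the $m\times m$ Gram matrix of the constraints. The effect of a low-rank change or a bordering on the number of distinct eigenvalues is studied in Refs. 4–5. In exact algebraic computation, the block projections of Eberly et al. (Ref. 6) trade stored field elements against matrix-vector products, with the product of the two counts of the order of the dimension squared. None of these results bounds what an arbitrary use of storage can achieve. The lower bounds for linear systems in Refs. 7–9 do apply to arbitrary methods, but only to methods that begin with no stored information about the matrix.

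In this paper, the cost is determined from both sides. Put

$$T=p-1,\qquad N=\sum_{j\ge1}\max(m-jT,\,0). \tag{2}$$

In Sections 3–4, it is shown that $(N+m-T)\log_2\mu+O(1)$ bits suffice for a cycle of length $p$ on a quadratic problem. The $O(1)$ term depends on the problem and the desired rate. In Section 5, it is shown that $(N-o(1))\log_2\mu$ bits are necessary for contraction of the gradient norm, when the objective is positive-definite, $n\ge2m$, and the constraint matrix lies outside a null set. Both coefficients are within $m/2$ of $m^2/(2T)$, and neither involves $n$. In particular, for such problems $o(\log\mu)$ bits cannot shorten Luenberger's cycle by even one step. Section 6 treats nonquadratic problems near the solution.

Several ideas are borrowed. The number $N+m-T$ is the von Neumann–Wigner count of the conditions for prescribed eigenvalue multiplicities (Ref. 10), and Lemma 3.1 is a local inverse eigenvalue argument of the kind found in Ref. 11. Testing one stored string on several instances goes back to Yao's bound for inverting permutations (Ref. 12). Marsden et al. (Ref. 13) used nearly null vectors to bound memory in nonsmooth optimization. Lemma 5.1 is the adaptive Wishart reduction of Ref. 7. The main new step is the volume estimate of Lemma 5.2, combined with a row-by-row integration, which gives the lower bound the same leading constant as the construction.

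## 2. Cycles and Records

Primes denote transposes, and norms without a subscript are Euclidean. We consider second-derivative matrices

$$A_\mu=L_\mu+2\mu C_\mu'C_\mu,\qquad L_\mu\to L,\quad C_\mu\to C\quad(\mu\to\infty). \tag{3}$$

Here $L_\mu$ is symmetric, $C$ is $m\times n$ of rank $m<n$, and $L$ is positive-definite on the null space $M$ of $C$. For a quadratic objective with linear constraints, $L_\mu=L$ and $C_\mu=C$.

For the functional $\frac12x'Ax-b'x$, let $r=b-Ax$. A step $s$ replaces $r$ by $r-As$. We measure $r$ either by $\|r\|$ or by $\|r\|_*=(r'A^{-1}r)^{1/2}$. The square of the latter is the error functional of Ref. 1.

A *rule of length $p$* consists of $p$ Borel maps that produce directions $d_1,\dots,d_p$, where $d_i$ is a function of $r,Ad_1,\dots,Ad_{i-1}$. The rule has *gradient rate $\rho$* on $A$ if, for every $r$, the span of these directions contains a vector $s$ with

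$$\|r-As\|\le\rho\|r\|.$$

It has *energy rate $\rho$* if the same is true with $\|\cdot\|_*$ in place of $\|\cdot\|$.

Once $Ad_p$ has also been computed, the best $s$ and the new residual follow from a $p\times p$ linear system. Each product is a difference of gradients, so a cycle costs $p$ gradient evaluations. Luenberger's cycle is the rule $d_i=A^{i-1}r$ of length $m+1$. In general, a rule need not be linear or continuous, and its working space is unrestricted.

A *scheme* assigns a rule of length $p$ to each $\mu$ and each finite binary string, called the *record*. The scheme is fixed in advance. The record may depend on the problem in any way, and the cost of finding it is not counted. Our object is the length of the shortest record that gives a prescribed rate $\rho<1$.

Let $1\le T\le m$, and write $m=k_1+\dots+k_T$ with positive integers $k_i$ that differ by at most one. Since $\sum_i\max(k_i-j,0)=\max(m-jT,0)$, we have

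$$N=\sum_{i=1}^T\tfrac12k_i(k_i-1),\qquad N+m-T=\sum_{i=1}^T\left[\tfrac12k_i(k_i+1)-1\right]. \tag{4}$$

Also, $m^2/T\le\sum k_i^2\le m^2/T+T/4$, and the first term of the sum in (2) is $m-T$. Hence,

$$\frac{m^2}{2T}-\frac m2\le N\le N+m-T\le\min\left\{2N,\ \frac{m^2}{2T}+\frac m2\right\}. \tag{5}$$

## 3. Merging the Large Eigenvalues

The construction has two parts. A change of variables, known only to fixed precision, gathers the large eigenvalues into $T$ groups. A block-diagonal correction, known to precision $1/\mu$, then makes each group act as one eigenvalue.

Let

$$\Lambda=\operatorname{diag}(I_{k_1},\,2I_{k_2},\dots,\,TI_{k_T},\,0_{n-m}).$$

Let $\mathcal Z$ be the space of matrices $\operatorname{diag}(Z_1,\dots,Z_T,0_{n-m})$, where $Z_i$ is symmetric, of order $k_i$, and of trace zero. By (4), its dimension is $N+m-T$.

**Lemma 3.1.** There is a smooth map $X\mapsto Z(X)\in\mathcal Z$, defined for symmetric $X$ near $\Lambda$, with $Z(\Lambda)=0$ and the following property. For each $i=1,\dots,T$, the matrix $(I+Z(X))X(I+Z(X))$ has an eigenvalue of multiplicity $k_i$ within $1/4$ of $i$.

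**Proof.** Let $E_i$ consist of the $k_i$ coordinate vectors of the $i$th block. For symmetric $Y$ near $\Lambda$, let $\Pi_i(Y)$ be the spectral projection belonging to the $k_i$ eigenvalues near $i$. It depends smoothly on $Y$. The columns of

$$Q_i(Y)=\Pi_iE_i(E_i'\Pi_iE_i)^{-1/2}$$

form an orthonormal basis of its range, and $Q_i(\Lambda)=E_i$. Let $\Phi_i(Y)$ be the trace-free part of $Q_i'YQ_i$. The $k_i$ eigenvalues coincide if and only if $\Phi_i(Y)=0$.

At $\Lambda$, the derivative of $Q_i'YQ_i$ in a direction $\dot Y$ is

$$E_i'\dot YE_i+i(\dot Q_i'E_i+E_i'\dot Q_i)=E_i'\dot YE_i,$$

because $Q_i'Q_i=I$. Thus, at $X=\Lambda$, $Z=0$, the derivative with respect to $Z$ of $\{\Phi_i((I+Z)X(I+Z))\}$ is the map $\{Z_i\}\mapsto\{2iZ_i\}$. This map is invertible, and the implicit function theorem applies. ∎

Now define a nonsingular matrix $G_0$. Its last $n-m$ columns are a basis of $M$ that is orthonormal with respect to $L$. Its first $m$ columns are those of $C'(CC')^{-1}$, scaled so that $2G_0'C'CG_0=\Lambda$. We write $\operatorname{cond}F=\|F\|\,\|F^{-1}\|$.

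**Theorem 3.1.** Given $\epsilon\in(0,\frac12)$, there are a rational matrix $G$ and an integer $c$ such that, for every sufficiently large $\mu$, one can find $Z\in\mathcal Z$ and $\theta_1,\dots,\theta_T\in[\mu/2,\,2T\mu]$ with the following properties, where $F=G(I+Z)$.

(i) The entries of $Z$ have modulus less than one and are multiples of $2^{-g}$, where $g=\lfloor\log_2\mu\rfloor+c$. The $\theta_i$ are multiples of $2^{-c}$.

(ii) $\operatorname{cond}F\le2\operatorname{cond}G_0$.

(iii) The $n-m$ smallest eigenvalues of $F'A_\mu F$ lie in $[1-\epsilon,1+\epsilon]$. Each of the others is within $\epsilon$ of some $\theta_i$.

**Proof.** We first find $\omega>0$ such that, for large $\mu$, every $F$ with $\|F-G_0\|\le\omega$ satisfies (ii) and the first statement of (iii). Property (ii) holds by continuity. Write

$$F'A_\mu F=\hat L+\mu\hat K,\qquad \hat L=F'L_\mu F,\quad \hat K=2F'C_\mu'C_\mu F.$$

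For small $\omega$ and large $\mu$, the matrix $\hat K$ has rank $m$ and is as close to $\Lambda$ as we please. Its nonzero eigenvalues then exceed $\frac12$. Its null space $\hat M$ is close to the span of the last $n-m$ coordinate vectors, on which the form $G_0'LG_0$ is the identity. We may therefore assume that $\|\hat L\|\le c_1$ and that

$$\big|\,y'\hat Ly-\|y\|^2\big|\le\tfrac12\epsilon\|y\|^2,\qquad y\in\hat M.$$

By the minimax principle, $n-m$ eigenvalues are at most $1+\epsilon/2$. For $y\in\hat M$ and $z\perp\hat M$,

$$(y+z)'(\hat L+\mu\hat K)(y+z)\ge(1-\tfrac12\epsilon)\|y\|^2-2c_1\|y\|\|z\|+(\tfrac12\mu-c_1)\|z\|^2.$$

For large $\mu$, the right side is at least $(1-\epsilon)\|y+z\|^2$. This establishes the existence of $\omega$.

For fixed $G$, the matrices $X_\mu=G'A_\mu G/\mu$ converge to $2G'C'CG$. Choose a rational $G$ so close to $G_0$ that, for large $\mu$, Lemma 3.1 applies to $X_\mu$ and $Z^*=Z(X_\mu)$ satisfies

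$$\|Z^*\|\le\tfrac12,\qquad \|G(I+Z^*)-G_0\|\le\tfrac12\omega.$$

The $m$ large eigenvalues of $(I+Z^*)G'A_\mu G(I+Z^*)$ take only $T$ values, the $i$th being within $\mu/4$ of $i\mu$. Round these values to multiples $\theta_i$ of $2^{-c}$. Round the free entries of $Z^*$ to multiples of $2^{-g}$, and let the trace conditions determine the remaining entries. Call the result $Z$.

Replacing $Z^*$ by $Z$ changes $F$ by $O(2^{-g})$ and changes $F'A_\mu F$ by $O(\mu2^{-g})=O(2^{-c})$. For $c$ large enough, independently of $\mu$, we have $\|F-G_0\|\le\omega$, and the second statement of (iii) follows from Weyl's inequality. ∎

## 4. Shortened Cycles for Quadratic Problems

Put $H=FF'$, and use the rule

$$d_1=Hr,\qquad d_{i+1}=H(Ad_i),\quad i=1,\dots,p-1. \tag{6}$$

Minimizing the objective over the span of these directions is the same as taking $p$ preconditioned conjugate-gradient steps.

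**Theorem 4.1.** Let $2\le p\le m+1$. There is a scheme of length $p$ with the following property. For every family (3), every $\rho\in(0,1)$, and all sufficiently large $\mu$, some record of at most

$$(N+m-T)\log_2\mu+O(1)$$

bits gives both gradient rate $\rho$ and energy rate $\rho$ on $A_\mu$. The $O(1)$ term depends on the problem and on $\rho$, but not on $\mu$.

**Proof.** The record is a self-delimiting description of $G$, followed by the $N+m-T$ free entries of $Z$, each written with $g+1$ bits. The scheme decodes it and applies (6). Strings of any other form are assigned an arbitrary rule.

Write $A=A_\mu$ and $B=F'AF$, and consider the polynomial

$$q(\lambda)=(1-\lambda)\prod_{i=1}^T(1-\lambda/\theta_i). \tag{7}$$

It has degree $p$, and $q(0)=1$. Hence the span of (6) contains a vector $s$ with $r-As=q(AH)r$.

On $[1-\epsilon,1+\epsilon]$, we have $|q|\le\epsilon$. If $|\lambda-\theta_i|\le\epsilon$, then $|1-\lambda|\le2\theta_i$ and $|1-\lambda/\theta_i|\le\epsilon/\theta_i$, while each remaining factor has modulus at most $5T$. By Theorem 3.1,

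$$\|q(B)\|\le2(5T)^{T-1}\epsilon.$$

Since $AH=(F')^{-1}BF'$, and since $A^{1/2}HA^{1/2}$ has the same eigenvalues as $B$,

$$\|q(AH)r\|\le2(\operatorname{cond}G_0)\|q(B)\|\,\|r\|,\qquad \|q(AH)r\|_*\le\|q(B)\|\,\|r\|_*. \tag{8}$$

The matrix $G_0$ does not depend on $\epsilon$, so both factors can be made smaller than $\rho$. ∎

The $\theta_i$ are not stored, because the minimization over the span does at least as well as (7). The $O(1)$ term contains an $n\times n$ matrix at fixed precision. It need not be small, and it is the reason why any $\rho$, including the rate of Ref. 1, can be reached. The theorem concerns the part of the storage that grows with $\mu$.

## 5. Lower Bound on the Record

Throughout this section,

$$A=L+2\mu C'C,\qquad n\ge2m,\qquad 2\le p\le m,\qquad\mu\ge1,$$

where $L$ is a fixed positive-definite matrix, which the rule is allowed to know. We give $C$ independent standard normal entries. For $R\ge1$, let $\mathcal C_R$ be the set of $C$ whose $m$ singular values lie in $[1/R,R]$.

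The first lemma describes what products with $C'C$ reveal.

**Lemma 5.1.** Let $v_1,\dots,v_m$ be orthonormal, where $v_t$ is a Borel function of $C'Cv_1,\dots,C'Cv_{t-1}$. Let $V_t$ be the span of $v_1,\dots,v_t$. Almost surely,

$$C'C=\sum_{t=1}^mc_tc_t',\qquad c_t\perp V_{t-1},$$

for vectors $c_t$ such that $v_t$ is a function of $c_1,\dots,c_{t-1}$. Given these earlier vectors, $c_t$ has a density on $V_{t-1}^\perp$ proportional to

$$(c'v_t)^{m-t}\exp(-\|c\|^2/2),\qquad c'v_t>0. \tag{9}$$

The normalizing constant depends only on $n,m,t$.

**Proof.** Put $K_0=C'C$ and

$$c_t=K_{t-1}v_t/(v_t'K_{t-1}v_t)^{1/2},\qquad K_t=K_{t-1}-c_tc_t'.$$

Then $K_t$ is positive-semidefinite and vanishes on $V_t$. Therefore $C'Cv_t=\sum_{i\le t}(c_i'v_t)c_i$, which shows by induction that $v_{t+1}$ is a function of $c_1,\dots,c_t$.

Suppose that, given $c_1,\dots,c_{t-1}$, the matrix $K_{t-1}$ is distributed as $\Gamma'\Gamma$, where $\Gamma$ has $m-t+1$ independent standard normal rows in $V_{t-1}^\perp$. This is true for $t=1$. The vector $u=\Gamma v_t$ is independent of $\Gamma(I-v_tv_t')$. Multiply $\Gamma$ on the left by an orthogonal matrix, depending only on $u$, that takes $u$ to $\|u\|$ times the first coordinate vector. The first row becomes $\|u\|v_t+w$. Here $w$ and the other rows are independent standard normal vectors in $V_t^\perp$, independent of $u$. This first row is $c_t$, and the other rows give $K_t$. Since $\|u\|$ has the chi distribution with $m-t+1$ degrees of freedom, (9) and the induction follow. Finally, $K_m=0$. ∎

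A new row $c_t$ is unlikely to be nearly orthogonal to a given subspace $S$, unless $S$ lies close to the space already examined. The next lemma shows that this exception is paid for by a small determinant.

**Lemma 5.2.** Let $V\subset E^n$ have dimension $k$, let $W$ be a $k\times n$ matrix with $\|W\|\le R$, and let $D$ be the absolute determinant of $W$ restricted to $V$, with $D=1$ if $k=0$. Let $S$ be a subspace of dimension $J$ on which $\|Ws\|\le\delta\|s\|$. Then

$$D\cdot\operatorname{vol}\{c\in V^\perp:\ \|c\|\le R,\ |c's|\le\delta\|s\|\text{ for all }s\in S\}\le(2R)^n(4\delta)^J.$$

**Proof.** By the singular value decomposition, $S$ has an orthonormal basis $e_1,\dots,e_J$ whose projections on $V^\perp$ are mutually orthogonal. Let $\sigma_1,\dots,\sigma_J$ be the lengths of these projections. Enclosing the set in a box, we find that its volume is at most

$$(2R)^{n-k}\prod_{l=1}^J\min\{1,\ \delta/(R\sigma_l)\}. \tag{10}$$

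The projections of the $e_l$ on $V$ are also mutually orthogonal. If $\sigma_l\le\frac12$, the normalized projection of $e_l$ on $V$ is mapped by $W$ to a vector of length at most $2(\delta+R\sigma_l)$. Complete these normalized projections to an orthonormal basis of $V$ and apply Hadamard's inequality. Since $R\ge1$, and since $2(\delta+R\sigma_l)\ge1$ when $\sigma_l>\frac12$, we obtain

$$D\le R^k\prod_{l=1}^J2(\delta+R\sigma_l). \tag{11}$$

Multiply (10) by (11), and use $(\delta+a)\min\{1,\delta/a\}\le2\delta$. ∎

We next show that a successful rule can be made to produce a new, nearly feasible direction.

**Lemma 5.3.** Fix $\rho\in(0,1)$ and $R$. There are a finite set $\mathcal U$ of unit vectors and positive constants $\eta,\kappa$, depending only on $L,\rho,R$, with the following property. Let $C\in\mathcal C_R$. Suppose that a rule has gradient rate $\rho$ on $A$, and put $\delta=\kappa/\mu$; or suppose that it has energy rate $\rho$, and put $\delta=\kappa/\sqrt\mu$. Then, for every subspace $S$ of dimension less than $n-m$, there is an $r\in\mathcal U$ for which the span of the directions contains a vector $s$ with

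$$\|s\|\le\kappa,\qquad\operatorname{dist}(s,S)\ge\eta,\qquad\|Cs\|\le\delta. \tag{12}$$

**Proof.** Let $l_1I\le L\le l_2I$ with $l_1>0$. Let $\mathcal U$ be an $\epsilon$-net of the unit sphere, where $\epsilon=l_1(1-\rho)/(32l_2)$.

For the gradient rate, choose a unit vector $z\in M$ with $Lz\perp S$, and choose $r\in\mathcal U$ within $\epsilon$ of $z$. Let $\|r-As\|\le\rho$. Then $\|As\|\le2$, so that

$$\|s\|\le2/l_1,\qquad\|Cs\|\le R\|C'Cs\|\le R(1+l_2/l_1)/\mu.$$

Moreover, $z'Ls=z'As\ge1-\epsilon-\rho\ge(1-\rho)/2$. Hence $\operatorname{dist}(s,S)\ge(1-\rho)/(2l_2)$.

For the energy rate, choose a unit vector $z\in M$ with $z\perp S$, and again choose $r\in\mathcal U$ within $\epsilon$ of $z$. Then

$$1/l_1\ge\|r\|_*^2\ge(z'r)^2/(z'Az)\ge1/(4l_2).$$

Let $\|r-As\|_*\le\rho\|r\|_*$. Then $s'As\le4/l_1$, which gives $\|s\|\le2/l_1$ and $\|Cs\|^2\le2/(l_1\mu)$. Expanding $\|r-As\|_*^2$ gives $r's\ge(1-\rho)/(8l_2)$. Therefore

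$$\operatorname{dist}(s,S)\ge z's\ge r's-2\epsilon/l_1\ge(1-\rho)/(16l_2).\qquad∎$$

We can now bound the set of problems that a single record can serve.

**Theorem 5.1.** Fix $\rho\in(0,1)$ and $R$. There is a constant $\gamma$, independent of $\mu$ and of the rule, such that, for every rule of length $p$, the set of $C\in\mathcal C_R$ on which it has gradient rate $\rho$ has outer probability at most $\gamma\mu^{-N}$. For energy rate $\rho$, the bound is $\gamma\mu^{-N/2}$.

**Proof.** Let $\delta$ be as in Lemma 5.3, and put $\nu=\lfloor(m-1)/T\rfloor$. Constants $\gamma_1,\gamma_2,\dots$ are independent of $\mu$ and of the rule.

*Step 1: An experiment.* Fix $r_1,\dots,r_\nu\in\mathcal U$, and run the rule on these residuals in turn. In each run, supply only the first $T$ products. They suffice to determine all $p$ directions of that run. In all, $\nu T<m$ products are supplied.

Orthonormalize the vectors to be multiplied, in order, to obtain $v_1,\dots,v_{\nu T}$. Whenever a vector lies in the span of the earlier $v_t$, insert a new orthogonal unit vector by a fixed Borel convention. Continue by that convention up to $v_m$. Lemma 5.1 applies. Let $W_t$ be the matrix with rows $c_1',\dots,c_t'$, so that $\|Cs\|=\|W_ms\|$.

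The directions of run $j$ lie in a space

$$Y_j=V_{jT}+\operatorname{span}\{e_j\},\qquad e_j\perp V_{jT},$$

which is determined by $c_1,\dots,c_{jT}$. Here $e_j$ may be zero.

Define $s_1,\dots,s_\nu$ successively, writing $S_j$ for the span of $s_1,\dots,s_j$ and $S_0=\{0\}$. Among the vectors $s\in Y_j$ with

$$\|s\|\le\kappa,\qquad\operatorname{dist}(s,S_{j-1})\ge\eta,\qquad\|W_{jT}s\|\le\delta, \tag{13}$$

let $s_j$ be one nearest to $V_{jT}$, with ties broken lexicographically. If there is no such vector, the experiment fails. The set (13) is compact, so $s_j$ is a Borel function of $c_1,\dots,c_{jT}$. Call the experiment *successful* if it does not fail, if $\|C\|\le R$, and if $\|Cs_j\|\le2\delta$ for all $j$.

*Step 2: Some experiment succeeds.* Suppose that $C\in\mathcal C_R$ and that the rule has the stated rate. We may discard the null sets on which Lemma 5.1 fails for one of the finitely many experiments. Choose $r_1,r_2,\dots$ successively by Lemma 5.3, taking $S=S_{j-1}$ at stage $j$. This is allowed because $S_{j-1}$ does not depend on $r_j,\dots,r_\nu$, and $j-1<m\le n-m$.

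At stage $j$, the lemma gives a vector $s\in Y_j$ satisfying (12), and hence (13). The rows $c_t$ with $t>jT$ are orthogonal to $V_{jT}$, and $s_j$ is no farther from $V_{jT}$ than $s$ is. Since $Y_j$ has at most one dimension beyond $V_{jT}$, it follows that $|c_t's_j|\le|c_t's|$ for $t>jT$. Thus

$$\|Cs_j\|^2\le\|W_{jT}s_j\|^2+\|Cs\|^2\le2\delta^2.$$

So one of the $|\mathcal U|^\nu$ experiments is successful. It remains to bound the probability that a fixed experiment succeeds.

*Step 3: Integration over the rows.* In a successful experiment, (13) shows that the matrix $[s_1,\dots,s_\nu]$ has smallest singular value at least $\eta^\nu/(\kappa\sqrt\nu)^{\nu-1}$. Consequently,

$$\|Cs\|\le\delta_1\|s\|\quad\text{on }S_\nu,\qquad\delta_1=\gamma_1\delta.$$

Put $J_t=\lfloor(t-1)/T\rfloor$. Let $\mathcal E_t$ be the event that $S_{J_t}$ is defined, that $\|W_t\|\le R$, and that $\|W_ts\|\le\delta_1\|s\|$ on $S_{J_t}$. Success implies all of $\mathcal E_1,\dots,\mathcal E_m$. The event $\mathcal E_t$ depends only on $c_1,\dots,c_t$, and the subspace $S_{J_t}$ depends only on $c_1,\dots,c_{t-1}$.

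Let $D_t=\prod_{i\le t}c_i'v_i$, with $D_0=1$. The matrix $[c_i'v_l]$ is triangular, so $D_t$ is the absolute determinant of $W_t$ restricted to $V_t$. The powers in (9) can be regrouped as

$$\prod_{t=1}^m(c_t'v_t)^{m-t}=\prod_{t=1}^mD_{t-1}.$$

Bounding the exponential factors by one, we obtain

$$\Pr(\text{success})\le\gamma_2\int\!\cdots\!\int\prod_{t=1}^m\big(1_{\mathcal E_t}D_{t-1}\big)\,dc_m\cdots dc_1, \tag{14}$$

where $c_t$ ranges over the half-space $c_t'v_t>0$ of $V_{t-1}^\perp$.

Fix $c_1,\dots,c_{t-1}$. If some $c_t$ satisfies $\mathcal E_t$, then $V_{t-1}$, $W_{t-1}$, and $S_{J_t}$ satisfy the hypotheses of Lemma 5.2 with $\delta_1$ in place of $\delta$. Every such $c_t$ lies in the set whose volume is estimated there. Hence, in all cases,

$$\int1_{\mathcal E_t}D_{t-1}\,dc_t\le(2R)^n(4\delta_1)^{J_t}.$$

Integrate (14) in the order $t=m,m-1,\dots,1$. Since

$$\sum_{t=1}^mJ_t=\sum_{j\ge1}\#\{t\le m:\ t>jT\}=N,$$

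the probability of success is at most $\gamma_3\delta^N$. Both assertions follow. ∎

**Corollary 5.1.** Fix $L$, a scheme of length $p$, and a sequence $\mu_i\ge2^i$. For Lebesgue-almost every $C$, the following holds for every $\rho<1$. If records of lengths $\ell_i$ give gradient rate $\rho$ on $L+2\mu_iC'C$, then

$$\liminf_{i\to\infty}\ \ell_i/\log_2\mu_i\ge N.$$

If they give energy rate $\rho$, the lower limit is at least $N/2$.

**Proof.** Let $0<N'<N$. There are at most $2\mu_i^{N'}$ records of length at most $N'\log_2\mu_i$. By Theorem 5.1, together they serve a subset of $\mathcal C_R$ of outer probability at most $2\gamma\mu_i^{N'-N}$. These bounds are summable, so the Borel–Cantelli lemma applies. Now let $R\to\infty$, $\rho\to1$, and $N'\to N$ through countable sets. The argument for the energy rate is the same. ∎

The same proof applies to $p=1$, with $T=0$, $\nu=n-m$, and $J_t=n-m$. It then gives the coefficient $m(n-m)$ in place of $N$. Thus a cycle of one step needs storage that grows with $n$ in its leading term, while a cycle of two steps does not.

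Two gaps remain. We do not determine the exact coefficient between $N$ and $N+m-T$. For the energy rate, we do not know whether the factor $\frac12$ can be removed.

## 6. Shortened Cycles for Nonquadratic Problems

Let $f$ and $h$ be twice continuously differentiable. Let $x_0$ be a solution of the constrained problem at which $\nabla h(x_0)$ has rank $m<n$ and the second derivative of the Lagrangian is positive-definite on the tangent space. Let $x_\mu$ be local minimizers of (1) converging to $x_0$. The vectors $2\mu h(x_\mu)$ then converge to the Lagrange multiplier (Ref. 1, Theorem 2.2). Hence the second derivative $A_\mu$ of $P_\mu$ at $x_\mu$ has the form (3), with $C_\mu=\nabla h(x_\mu)$.

If the $\theta_i$ are added to the record, no line searches or second derivatives are needed during a cycle. Put $\theta_0=1$, write gradients as columns, and define a cycle $x\mapsto\Psi(x)$ by

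$$y_0=x,\qquad y_{i+1}=y_i-\theta_i^{-1}H\nabla P_\mu(y_i)\quad(0\le i\le T),\qquad\Psi(x)=y_p. \tag{15}$$

**Theorem 6.1.** Let $2\le p\le m+1$ and $\rho\in(0,1)$. For all sufficiently large $\mu$, there are $H,\theta_1,\dots,\theta_T$, described by $(N+m)\log_2\mu+O(1)$ bits, and a neighborhood of $x_\mu$, depending on $\mu$, that is mapped into itself by $\Psi$. In this neighborhood,

$$\|\nabla P_\mu(\Psi(x))\|\le\rho\|\nabla P_\mu(x)\|,\qquad P_\mu(\Psi(x))-P_\mu(x_\mu)\le\rho^2[P_\mu(x)-P_\mu(x_\mu)].$$

**Proof.** Apply Theorem 3.1 with $\epsilon$ so small that both factors in (8) are at most $\rho/2$. Each $\theta_i$ adds $\log_2\mu+O(1)$ bits to the record of Theorem 4.1.

The map $\Psi$ fixes $x_\mu$ and has derivative $q(HA_\mu)$ there. Put $e=x-x_\mu$. Since $A_\mu q(HA_\mu)=q(A_\mu H)A_\mu$,

$$A_\mu(\Psi(x)-x_\mu)=q(A_\mu H)A_\mu e+o(\|e\|).$$

By (8), sufficiently small ellipsoids $\|A_\mu e\|<a$ are mapped into themselves. Both inequalities follow from (8) and the expansions

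$$\nabla P_\mu(x)=A_\mu e+o(\|e\|),\qquad P_\mu(x)-P_\mu(x_\mu)=\tfrac12\|A_\mu e\|_*^2+o(\|e\|^2).\qquad∎$$

## 7. Example

Table 1 evaluates the two coefficients of $\log_2\mu$ for the gradient rate. For comparison, the last column gives the number of vectors of length $n$ that deflation stores to reach the same cycle length.

**Table 1**

| $m$ | Steps per cycle, $p$ | Necessary, $N$ | Sufficient, $N+m-T$ | Vectors for deflation |
|---|---|---|---|---|
| 4 | 2 | 6 | 9 | 3 |
| 4 | 3 | 2 | 4 | 2 |
| 4 | 4 | 1 | 2 | 1 |
| 4 | 5 | 0 | 0 | 0 |
| 100 | 2 | 4950 | 5049 | 99 |
| 100 | 3 | 2450 | 2548 | 98 |
| 100 | 11 | 450 | 540 | 90 |
| 100 | 51 | 50 | 100 | 50 |
| 100 | 101 | 0 | 0 | 0 |

The test problem of Ref. 1 has $n=10$, $m=4$, and a positive-definite quadratic objective. There, the cycle with $p=3$ was observed to slow down as $\mu$ increased. By Theorem 4.1, its rate becomes independent of $\mu$ if one keeps, besides a matrix that does not depend on $\mu$, two trace-free symmetric $2\times2$ blocks. These amount to four numbers of $\log_2\mu+O(1)$ bits each. By Corollary 5.1, for the same objective and almost every choice of four linear constraints, no scheme contracts the gradient in three steps with asymptotically less than two such numbers.
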